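\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ff}{\varphi}
\newcommand{\kk}{\kappa}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\HH}{\mathfrak H}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ct}[1]{\overset{#1}{\frown}}

\begin{document}

\begin{center}
{\Large\bf Sharp thresholds for strong semicircular limits\\ on the free Wigner chaos}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

{\small
\noindent{\bf Abstract}: Nourdin, Peccati and Speicher proved that a vector of Wigner integrals of fixed orders with converging covariances has a semicircular limit as soon as its components do. We study how far this principle extends to growing orders when operator norms are also required to converge (strong convergence). Consider asymptotically uncorrelated self-adjoint integrals of variance one and of a common order $n\to\infty$, with fourth free cumulants $\kk_i$, and let $\theta_i^4=\limsup n^3\kk_i$. The $i$th component converges strongly if $\theta_i\le1$, the vector converges strongly if $\sum_i\theta_i^2\le1$, and both conditions are the best possible in terms of the $\theta_i$. Thus componentwise strong convergence does not imply joint strong convergence. Even strong convergence of all lower-dimensional projections does not suffice. For fully symmetric kernels the principle is restored if the corresponding normalized Wiener integrals have fourth moments $O(\lambda^n)$ with $\lambda<4$, and it fails for $\lambda=4$.

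\medskip
\noindent{\bf Key words}: Fourth Moment Condition; Free Probability; Haagerup Inequality; Outliers; Semicircular Family; Strong Convergence; Transfer Principle; Wigner Chaos.

\medskip
\noindent{\bf 2020 Mathematics Subject Classification}: 46L54, 60F05, 60H05.
}

\section{Introduction}

Let $S$ be a free Brownian motion on a tracial $W^*$-probability space $(\mathscr A,\ff)$, and let $W$ be a classical Brownian motion. We write $I^S(f)$ and $I^W(f)$ for the multiple Wigner and Wiener--It\^o integrals of a kernel $f\in L^2(\RR_+^n)$, and call $n$ their \emph{order} (see \cite{BS,NP}). Fix $d\ge1$. By a \emph{normalized sequence} we mean a sequence of vectors
\[
F_k=(F_k^{(1)},\dots,F_k^{(d)}),\qquad F_k^{(i)}=I^S(f_k^{(i)}),\qquad k\ge1,
\]
where $f_k^{(i)}$ is a mirror symmetric kernel of norm one and of order $n_k^{(i)}\ge1$, and where $\ff[F_k^{(i)}F_k^{(j)}]\to0$ for $i\ne j$. We set
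\[
\kk_k^{(i)}=\ff\big[(F_k^{(i)})^4\big]-2\ \ge 0
\]
and, when the kernels are fully symmetric, $G_k^{(i)}=(n_k^{(i)}!)^{-1/2}I^W(f_k^{(i)})$. Throughout, $s=(s_1,\dots,s_d)$ is a semicircular family with identity covariance.

The next statement is due to Kemp, Nourdin, Peccati and Speicher for $d=1$, and to Nourdin, Peccati and Speicher for $d\ge2$. It is the free version of the theorems of \cite{NuPe,PT}.

\begin{theorem}[See \cite{KNPS,NPS}]\label{t:NPS}
Let $(F_k)$ be a normalized sequence whose orders do not depend on $k$.
\begin{itemize}
\item[(A)] The following are equivalent: {\rm(i)} $F_k\to s$ in distribution; {\rm(ii)} $F_k^{(i)}\to s_i$ in distribution for every $i$; {\rm(iii)} $\kk_k^{(i)}\to0$ for every $i$.
\item[(B)] For fully symmetric kernels, they hold if and only if $(G_k^{(1)},\dots,G_k^{(d)})$ converges in law to a standard Gaussian vector.
\end{itemize}
\end{theorem}

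Since Wigner integrals are bounded operators, one can ask for more. One says that $F_k\to s$ \emph{strongly} if $F_k\to s$ in distribution and $\|Q(F_k)\|\to\|Q(s)\|$ for every non-commutative polynomial $Q$. This is the mode of convergence established in \cite{HT} for Gaussian random matrices, and it excludes spectral outliers. For fixed orders, a standard argument (see e.g.\ \cite{Br}) shows that the convergence in Theorem \ref{t:NPS}(A) is automatically strong. It rests on the Haagerup-type inequality $\|I^S(f)\|\le(n+1)\|f\|$ of \cite{BS}, and breaks down when the orders grow.

Quantitative fourth moment theorems on the Wigner chaos were obtained in \cite{KNPS,BC,Ce}. In particular, C\'ebron \cite{Ce} bounds the quadratic Wasserstein distance to the semicircle law by $n^{3/4}\kk^{1/4}$, where $n$ is the order and $\kk$ the fourth free cumulant. For sums of two chaoses, see \cite{KM} and the recent paper \cite{CL}, which treats Wasserstein distances of every finite exponent. Such distances do not detect outliers of vanishing mass.

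Our purpose is to find the limits of Theorem \ref{t:NPS} for strong convergence. The first result shows that $n^{3/4}\kk^{1/4}$ is exactly the scale at which outliers can appear, and that a vector has a different threshold from its components. Put
\[
\rho(t)=2\quad(0\le t\le1),\qquad \rho(t)=t+1/t\quad(t\ge1).
\]

\begin{theorem}\label{t:main}
Let $n_k\to\infty$ and $\theta=(\theta_1,\dots,\theta_d)\in[0,\infty)^d$.
\begin{itemize}
\item[(A)] Let $(F_k)$ be a normalized sequence of common order $n_k$ such that
\begin{equation}\label{e:theta}
\limsup_{k\to\infty}n_k^3\,\kk_k^{(i)}\le\theta_i^4,\qquad i=1,\dots,d.
\end{equation}
Then $\limsup_k\|\sum_iu_iF_k^{(i)}\|\le\rho(\sum_i|u_i|\theta_i)$ for every unit vector $u\in\RR^d$. If $\theta_i\le1$, then $F_k^{(i)}\to s_i$ strongly. If
\begin{equation}\label{e:ball}
\theta_1^2+\dots+\theta_d^2\le1,
\end{equation}
then $F_k\to s$ strongly.
\item[(B)] There is a normalized sequence of common order $n_k$, with fully symmetric kernels, such that $n_k^3\kk_k^{(i)}\to\theta_i^4$ for every $i$, $F_k\to s$ in distribution, and
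\[
\Big\|\sum_iu_iF_k^{(i)}\Big\|\longrightarrow\rho\Big(\Big|\sum_iu_i\theta_i\Big|\Big)
\quad\text{for every unit vector }u\in\RR^d.
\]
If \eqref{e:ball} fails, this sequence does not converge strongly.
\end{itemize}
\end{theorem}

In other words, the set of parameters $\theta$ that guarantee componentwise strong convergence is the unit cube, whereas the set that guarantees joint strong convergence is its intersection with the Euclidean unit ball. For $d=2$ and $\theta=(1,1)$, we obtain two asymptotically free integrals, each strongly convergent to a standard semicircular variable, such that
\[
\|F_k^{(1)}+F_k^{(2)}\|\longrightarrow3>2\sqrt2=\|s_1+s_2\|.
\]
This happens however slowly the order tends to infinity.

\begin{remark}
Condition \eqref{e:ball} is optimal among conditions on $\theta$; we do not claim that it is necessary for an individual sequence. A necessary and sufficient condition, valid for every sequence in Theorem \ref{t:main}(A), is given in Proposition \ref{p:key}. The function $\rho$ is familiar from the Baik--Ben Arous--P\'ech\'e transition for spiked random matrices \cite{BBP,Pe}; see \cite{BBC} for polynomials in spiked matrices. Here the spike is produced by the partial contractions with the kernel.
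\end{remark}

In the example above, a linear combination detects the outlier. One might therefore hope for a Cram\'er--Wold device. There is none.

\begin{theorem}\label{t:CW}
Let $d\ge2$ and $n_k\to\infty$. There is a normalized sequence of common order $n_k$ which converges to $s$ in distribution but not strongly, although $TF_k\to Ts$ strongly for every real $d\times d$ matrix $T$ of rank less than $d$.
\end{theorem}

When the orders are unrelated, the exponent $3$ is still the right one, but the critical constant drops to zero.

\begin{theorem}\label{t:mixed}
\begin{itemize}
\item[(A)] A normalized sequence with arbitrary orders converges strongly to $s$ if $(n_k^{(i)})^3\kk_k^{(i)}\to0$ for every $i$.
\item[(B)] Let $m_k,n_k$ be positive integers with $n_k/m_k\to\infty$, and let $0<\theta\le1$. There is a normalized sequence of pairs, of orders $(m_k,n_k)$, with
\[
m_k^3\,\kk_k^{(1)}\to0,\qquad\limsup_kn_k^3\,\kk_k^{(2)}\le\theta^4,
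\]
which converges to $s$ in distribution but not strongly, although each component converges strongly.
\end{itemize}
\end{theorem}

We do not determine the critical constants for unequal orders with bounded ratios.

Our last result concerns the Wiener--Wigner transfer principle of Theorem \ref{t:NPS}(B). By hypercontractivity, a Wiener integral of order $n$ and variance one has fourth moment at most $9^n$. Any exponential bound with base less than $4$ removes all outliers on the free side, with no condition on the speed at which the free cumulants vanish.

\begin{theorem}\label{t:transfer}
\begin{itemize}
\item[(A)] Let $(F_k)$ be a normalized sequence with fully symmetric kernels and arbitrary orders. Assume that, for some $C<\infty$ and $1\le\lambda<4$,
\begin{equation}\label{e:growth}
E\big[(G_k^{(i)})^4\big]\le C\lambda^{n_k^{(i)}}\qquad\text{for all }i,k.
\end{equation}
Then the following are equivalent: {\rm(i)} $F_k\to s$ strongly; {\rm(ii)} $F_k^{(i)}\to s_i$ in distribution for every $i$; {\rm(iii)} $\kk_k^{(i)}\to0$ for every $i$. In particular, $F_k\to s$ strongly whenever $E[(G_k^{(i)})^4]\to3$ for every $i$.
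\item[(B)] Let $n_k\to\infty$. There is a normalized sequence of pairs of common order $n_k$, with fully symmetric kernels, which satisfies \eqref{e:growth} with $\lambda=4$ and does not converge strongly, although each component does.
\end{itemize}
\end{theorem}

Section \ref{s:def} collects the notation and some elementary estimates. The proofs are given in Section \ref{s:proofs}.

\section{Definitions and preliminary estimates}\label{s:def}

For background on Wigner integrals we refer to \cite{BS,KNPS}. Convergence in distribution of non-commutative vectors means convergence of all joint moments. The symbol $\|\cdot\|$ denotes the $L^2$ norm of a kernel and the operator norm of an operator.

\subsection{Kernels and contractions}

Let $\HH=L^2(\RR_+;\CC)$, so that $\HH^{\otimes n}=L^2(\RR_+^n)$. For $t=(t_1,\dots,t_n)$, write $\check t=(t_n,\dots,t_1)$.

\begin{definition}
A kernel $f\in\HH^{\otimes n}$ is \emph{mirror symmetric} if $f(t)=\overline{f(\check t)}$ a.e. It is \emph{fully symmetric} if it is real and invariant under all permutations of its variables. For $g\in\HH^{\otimes m}$ and $0\le p\le\min(n,m)$, the $p$th \emph{contraction} is
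\[
(f\ct pg)(t,t')=\int_{\RR_+^p}f(t,v)\,g(\check v,t')\,dv .
\]
\end{definition}

Mirror symmetry of $f$ is equivalent to self-adjointness of $I^S(f)$. We shall use the isometry property of Wigner integrals and the product formula
\begin{equation}\label{e:product}
I^S(f)I^S(g)=\sum_{p=0}^{\min(n,m)}I^S(f\ct pg),
\end{equation}
both from \cite[Section 5.3]{BS}. For mirror symmetric $f$ of order $n$, put
\[
\kk(f)=\sum_{p=1}^{n-1}\|f\ct pf\|^2 .
\]
By \eqref{e:product}, $\kk(f)=\ff[I^S(f)^4]-2\|f\|^4$. Thus $\kk_k^{(i)}=\kk(f_k^{(i)})$.

\subsection{The Fock representation}

We may assume that $S$ generates $\mathscr A$. The map $I^S(g)\mapsto g$ identifies $L^2(\mathscr A,\ff)$ with the full Fock space $\mathcal F=\CC\Omega\oplus\bigoplus_{m\ge1}\HH^{\otimes m}$. The algebra $\mathscr A$ acts faithfully on $\mathcal F$ by left multiplication, and $\ff(Y)=\la Y\Omega,\Omega\ra$.

For $f\in\HH^{\otimes n}$ and $0\le p\le n$, define $A_p(f)$ on $\HH^{\otimes m}$ by $A_p(f)\eta=f\ct p\eta$ if $m\ge p$, and by $0$ otherwise. Then \eqref{e:product} reads $I^S(f)=\sum_{p=0}^nA_p(f)$. The operator $\ell(f):=A_0(f)$ maps $\eta$ to $f\otimes\eta$ and has norm $\|f\|$. If $f$ is mirror symmetric, then $A_p(f)^*=A_{n-p}(f)$, so that
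\begin{equation}\label{e:split}
I^S(f)=\ell(f)+\ell(f)^*+K(f),\qquad K(f):=\sum_{p=1}^{n-1}A_p(f)=K(f)^*.
\end{equation}
On tensors of order at least $p$ we have $A_p(f)=T_p(f)\otimes\mathrm{id}$, where $T_p(f):\HH^{\otimes p}\to\HH^{\otimes(n-p)}$ has Hilbert--Schmidt norm $\|f\|$. Hence $\|A_p(f)\|=\|T_p(f)\|\le\|f\|$. This is the decomposition that underlies Haagerup-type inequalities \cite{Ha,BS,Nou}.

\begin{lemma}\label{l:basic}
Let $f,g$ be mirror symmetric kernels of orders $n$ and $m$. Then $\|f\ct pf\|=\|f\ct{n-p}f\|$ for $0\le p\le n$, and
\begin{align}
\|K(f)\|&\le\sum_{p=1}^{n-1}\|f\ct pf\|^{1/2}\le n^{3/4}\kk(f)^{1/4},\label{e:K}\\
\|K(f)\ell(g)\|&\le n^{1/2}\kk(f)^{1/4}\kk(g)^{1/4}&&\text{if }m=n,\label{e:KL}\\
\|\ell(g)^*\ell(f)\|&\le\kk(f)^{1/4}\|g\|&&\text{if }1\le m<n.\label{e:LL}
\end{align}
\end{lemma}

\begin{proof}
Up to reversing some variables, $f\ct pg$ is the integral kernel of $T_p(f)T_p(g)^*$. So the Schatten $4$-norm of $T_p(f)$ equals $\|f\ct pf\|^{1/2}$. Since $T_p(f)^*=T_{n-p}(f)$, the first claim follows. We also obtain
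\[
\|A_p(f)\|\le\|f\ct pf\|^{1/2},\qquad\|f\ct pg\|\le\|f\ct pf\|^{1/2}\|g\ct pg\|^{1/2};
\]
the second bound is the one used in \cite[Proposition 3.1]{NPS}. H\"older's inequality gives \eqref{e:K}. It also gives \eqref{e:KL}, because $K(f)\ell(g)=\sum_{p=1}^{n-1}\ell(f\ct pg)$ when $m=n$. Finally, if $m<n$, then $\ell(g)^*\ell(f)=\ell(g\ct mf)$ and $\|g\ct mf\|=\|f\ct mg\|\le\|A_m(f)\|\,\|g\|$.
\end{proof}

\subsection{Wick polynomials}

If $w=i_1\cdots i_m$ is a word in the letters $1,\dots,d$, we write $|w|=m$ and $Y_w=Y_{i_1}\cdots Y_{i_m}$ for any $d$-tuple of operators $Y$, with $Y_\emptyset=1$.

\begin{definition}
The \emph{Wick polynomials} in $x_1,\dots,x_d$ are given by
\[
U_\emptyset=1,\qquad U_i=x_i,\qquad U_{ijw}=x_iU_{jw}-\delta_{ij}U_w .
\]
\end{definition}

They form a basis of the non-commutative polynomials. For $d=1$ they are the Chebyshev polynomials of the second kind, which we denote by $\mathsf U_m$. Recall that
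\begin{equation}\label{e:cheb}
\max_{|x|\le t+1/t}|\mathsf U_m(x)|=|\mathsf U_m(\pm(t+1/t))|=t^m+t^{m-2}+\dots+t^{-m},\qquad t\ge1.
\end{equation}
Realize $s_i=I^S(e_i)$ with $e_1,\dots,e_d$ real and orthonormal. By \eqref{e:product}, $U_{i_1\cdots i_m}(s)=I^S(e_{i_1}\otimes\dots\otimes e_{i_m})$. In particular, the $U_w(s)$ are orthonormal in $L^2(\mathscr A,\ff)$.

\section{Proof of the main results}\label{s:proofs}

All four theorems rest on a single criterion. Let $\mathcal Q$ be the $C^*$-algebra of bounded sequences of operators on $\mathcal F$, modulo the sequences that tend to zero in norm. The class of $(Y_k)$ has norm $\limsup_k\|Y_k\|$. Given a normalized sequence for which the $K(f_k^{(i)})$ are uniformly bounded, let $L_i$, $K_i$ and $X_i=L_i+L_i^*+K_i$ be the classes of $\ell(f_k^{(i)})$, $K(f_k^{(i)})$ and $F_k^{(i)}$. Put
\[
\beta_m=\sup\Big\{\Big\|\sum_{|w|=m}\xi_wK_w\Big\|:\ \xi_w\in\CC,\ \sum_{|w|=m}|\xi_w|^2\le1\Big\}.
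\]

\begin{proposition}\label{p:key}
Let $(F_k)$ be a normalized sequence such that the $K(f_k^{(i)})$ are uniformly bounded and
\begin{equation}\label{e:H}
L_i^*L_j=\delta_{ij}1,\qquad K_iL_j=0,\qquad i,j=1,\dots,d.
\end{equation}
Then:
\begin{enumerate}
\item $F_k\to s$ in distribution.
\item $F_k\to s$ strongly if and only if $\limsup_m\beta_m^{1/m}\le1$. This holds in particular if $\sum_i\|K_i\|^2\le1$.
\item $\limsup_k\|\sum_iu_iF_k^{(i)}\|=\rho(\|\sum_iu_iK_i\|)$ for every unit vector $u\in\RR^d$.
\end{enumerate}
\end{proposition}

Point (2) is modelled on the criteria of \cite{Ha,CHH} for weak containment in the regular representation of a group, and the passage to high powers in its proof is borrowed from that circle of ideas.

\begin{proof}
Write $M_i=L_i^*$. We claim that
\begin{equation}\label{e:wick}
U_w(X)=\sum_{w=abc}L_aK_bM_c,
\end{equation}
where the sum runs over the factorizations of $w$ into three possibly empty words. Call the right-hand side $V_w$. The claim is clear for $|w|\le1$. The product $L_iV_{jw}$ consists of the terms of $V_{ijw}$ with $a\ne\emptyset$. By \eqref{e:H}, $K_iV_{jw}$ consists of those with $a=\emptyset$ and $b\ne\emptyset$. Since $M_iL_j=\delta_{ij}$ and $M_iK_j=(K_jL_i)^*=0$, we also have $M_iV_{jw}=\delta_{ij}V_w+M_{ijw}$. Hence $X_iV_{jw}=V_{ijw}+\delta_{ij}V_w$, and \eqref{e:wick} follows by induction.

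\smallskip
(1) The operators $\ell(f)^*$ and $K(f)$ annihilate $\Omega$. So \eqref{e:wick} gives $\ff[U_w(F_k)]\to0=\ff[U_w(s)]$ for every $w\ne\emptyset$, which proves (1). For a polynomial $Q$ and $r\ge1$, it follows that $\liminf_k\|Q(F_k)\|\ge\ff[(Q^*Q)(s)^r]^{1/2r}$. Letting $r\to\infty$ and using faithfulness,
\begin{equation}\label{e:lower}
\liminf_k\|Q(F_k)\|\ge\|Q(s)\|.
\end{equation}

\smallskip
(2) We first show that, for $m\ge1$ and scalars $\xi=(\xi_w)_{|w|=m}$,
\begin{equation}\label{e:two}
\Big\|\sum_w\xi_wK_w\Big\|\le\Big\|\sum_w\xi_wU_w(X)\Big\|\le(m+1)^2\Big(\max_{0\le j\le m}\beta_j\Big)\|\xi\|_2 .
\end{equation}
The projection $\Pi=1-\sum_iL_iL_i^*$ satisfies $\Pi L_i=0$ and $\Pi K_i=K_i\Pi=K_i$. Thus $\Pi U_w(X)\Pi=K_w$, which gives the left inequality. For the right one, fix the three lengths $|a|,|b|,|c|$ in \eqref{e:wick}; there are at most $(m+1)^2$ choices. The corresponding contribution is $\sum_{a,c}L_aY_{a,c}M_c$, where $Y_{a,c}=\sum_b\xi_{abc}K_b$. By \eqref{e:H}, the row $(L_a)_a$ and the column $(M_c)_c$ have norm one. The norm of this contribution is therefore at most
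\[
\big\|[Y_{a,c}]_{a,c}\big\|\le\Big(\sum_{a,c}\|Y_{a,c}\|^2\Big)^{1/2}\le\beta_{|b|}\,\|\xi\|_2 .
\]
This proves \eqref{e:two}.

Suppose that $F_k\to s$ strongly. The right inequality in \eqref{e:two}, applied to the constant sequence $s$ (for which $K_i=0$), gives $\|\sum\xi_wU_w(s)\|\le(m+1)^2\|\xi\|_2$. The left inequality, applied to $(F_k)$, then gives $\beta_m\le(m+1)^2$.

Conversely, suppose that for every $t>1$ there is $C_t$ with $\beta_m\le C_tt^m$ for all $m$. Expand a polynomial $Q$ of degree at most $m$ in the Wick basis. Its coefficients have $\ell^2$ norm $\ff[(Q^*Q)(s)]^{1/2}\le\|Q(s)\|$, so \eqref{e:two} yields
\[
\|Q(X)\|\le C_t\,t^m(m+1)^3\|Q(s)\|.
\]
Apply this to $(Q^*Q)^r$, take $2r$th roots, and let $r\to\infty$ and then $t\downarrow1$. We obtain $\limsup_k\|Q(F_k)\|=\|Q(X)\|\le\|Q(s)\|$. Together with \eqref{e:lower}, this is strong convergence. The last assertion of (2) follows from the Cauchy--Schwarz bound $\beta_m\le(\sum_i\|K_i\|^2)^{m/2}$.

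\smallskip
(3) Put $L=\sum u_iL_i$, $K=\sum u_iK_i$ and $Y=L+L^*+K$. Then $L^*L=1$, $KL=0$ and $K=K^*$. The proof of \eqref{e:two} used only these relations, so
\[
\|K\|^m\le\|\mathsf U_m(Y)\|\le(m+1)^2\max(1,\|K\|)^m .
\]
By \eqref{e:lower}, $\|Y\|\ge2$. Write $\|Y\|=t+1/t$ with $t\ge1$. By \eqref{e:cheb}, $\|\mathsf U_m(Y)\|^{1/m}\to t$. Hence $t=\max(1,\|K\|)$.
\end{proof}

Our examples are small perturbations of almost semicircular integrals. Fix real orthonormal vectors $e$, $e_a$ ($a\ge1$) and $e_{i,j}$ ($1\le i\le d$, $j\ge1$) in $\HH$, and let $\HH_0$ be the closed span of $e$ and the $e_a$. From now on we often drop the index $k$. Given $n=n_k\to\infty$, put $D=9^n$ and
\[
g_m^{(i)}=D^{-1/2}\sum_{j=1}^De_{i,j}^{\otimes m},\qquad1\le m\le n.
\]
These are fully symmetric unit kernels, and $\kk(g_m^{(i)})=(m-1)/D$. By \eqref{e:K}, uniformly in $m\le n$,
\begin{equation}\label{e:g}
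n^3\kk(g_m^{(i)})\to0,\qquad\|K(g_m^{(i)})\|\to0 .
\end{equation}
The constructions below are made for large $k$; the finitely many remaining terms play no role.

\begin{lemma}\label{l:build}
Let $h^{(1)},\dots,h^{(d)}\in\HH_0^{\otimes n}$ be mirror symmetric, with $\|h^{(i)}\|\to0$ and $\sup_k\|K(h^{(i)})\|<\infty$. Then the kernels
\[
f^{(i)}=(1-\|h^{(i)}\|^2)^{1/2}\,g_n^{(i)}+h^{(i)}
\]
define a normalized sequence to which Proposition \ref{p:key} applies, and $K_i$ is the class of $K(h^{(i)})$. Moreover, $n^3\kk(f^{(i)})=n^3\kk(h^{(i)})+o(1)$.
\end{lemma}

\begin{proof}
We have $\|f^{(i)}\|=1$ and $\la f^{(i)},f^{(j)}\ra=\la h^{(i)},h^{(j)}\ra\to0$ for $i\ne j$. Hence $L_i^*L_j=\delta_{ij}$. By \eqref{e:g}, $\|K(f^{(i)})-K(h^{(i)})\|\to0$. All contractions with $p\ge1$ between an $h^{(i)}$ and a $g_n^{(j)}$ vanish. Therefore $K(h^{(i)})\ell(f^{(j)})=K(h^{(i)})\ell(h^{(j)})\to0$, which proves \eqref{e:H}. For the same reason,
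\[
\kk(f^{(i)})=(1-\|h^{(i)}\|^2)^2\kk(g_n^{(i)})+\kk(h^{(i)}),
\]
and the last claim follows from \eqref{e:g}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
(A) Since the orders are equal, $\ell(f^{(i)})^*\ell(f^{(j)})$ is the scalar $\ff[F^{(i)}F^{(j)}]$, which tends to $\delta_{ij}$. By \eqref{e:K} and \eqref{e:theta}, $\|K_i\|\le\theta_i$. By \eqref{e:KL},
\[
\|K(f^{(i)})\ell(f^{(j)})\|\le\frac1n\,(n^3\kk^{(i)})^{1/4}(n^3\kk^{(j)})^{1/4}\longrightarrow0 .
\]
So Proposition \ref{p:key} applies, both to the vector and to each component. Its points (2) and (3) give all the assertions, since $\rho$ is non-decreasing.

(B) Take $h^{(i)}=(\theta_i/n)\,e^{\otimes n}$. Then $n^3\kk(h^{(i)})=\theta_i^4(n-1)/n\to\theta_i^4$. The operator $I^S(e^{\otimes n})=\mathsf U_n(I^S(e))$ has norm $n+1$ by \eqref{e:cheb}. Thus $\|K(e^{\otimes n})\|\ge n-1$ by \eqref{e:split}, and \eqref{e:K} shows that equality holds. Lemma \ref{l:build} now provides fully symmetric kernels with the required cumulants, and
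\[
\Big\|\sum_iu_iK(h^{(i)})\Big\|\longrightarrow\Big|\sum_iu_i\theta_i\Big|.
\]
Proposition \ref{p:key}(1) gives convergence in distribution. Point (3), applied along every subsequence, gives the limit of the norms. If \eqref{e:ball} fails, the choice $u=\theta/\|\theta\|_2$ yields the limit $\rho(\|\theta\|_2)>2=\|\sum u_is_i\|$.
\end{proof}

For the next proof we replace the scalar spikes $\theta_i$ by matrices.

\begin{proof}[Proof of Theorem \ref{t:CW}]
Let $\gamma_1,\dots,\gamma_d$ be pairwise anticommuting Hermitian unitary matrices, of some fixed size $N$. Put $\sigma=(d-1)^{-1/2}$ and
\[
h^{(i)}=\frac\sigma n\sum_{a,b=1}^N(\gamma_i)_{ab}\;e_a\otimes e^{\otimes(n-2)}\otimes e_b .
\]
These kernels are mirror symmetric, have norm $\sigma\sqrt N/n$, and are pairwise orthogonal because $\mathrm{Tr}(\gamma_i\gamma_j)=0$ for $i\ne j$. The formula
\[
\pi(\gamma\otimes Y)=\sum_{a,b}\gamma_{ab}\,\ell(e_a)Y\ell(e_b)^*
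\]
defines an injective, hence isometric, $*$-homomorphism from $M_N(\CC)\otimes B(\mathcal F)$ to $B(\mathcal F)$. By the definition of $K$,
\[
K(h^{(i)})=\sigma\,\pi(\gamma_i\otimes B),\qquad B=\tfrac1nI^S(e^{\otimes(n-2)}),
\]
where $B$ is self-adjoint and $\|B\|=(n-1)/n\to1$. Thus Lemma \ref{l:build} applies. The resulting kernels $f^{(i)}$ are orthonormal, and
\begin{equation}\label{e:cliff}
\Big\|\sum_{|w|=m}\xi_wK_w\Big\|=\sigma^m\Big\|\sum_{|w|=m}\xi_w\gamma_w\Big\|,\qquad m\ge1.
\end{equation}
By Proposition \ref{p:key}(1), $F_k\to s$ in distribution.

Let $T$ have rank less than $d$, and choose orthonormal $u^1,\dots,u^{d-1}\in\RR^d$ whose span contains the rows of $T$. The variables $\sum_iu_i^jF_k^{(i)}$, $1\le j\le d-1$, form a normalized sequence satisfying \eqref{e:H}. Since $(\sum_iu_i^j\gamma_i)^2=1$, each of its $d-1$ spikes $\sum_iu_i^jK_i$ has norm $\sigma$. As $(d-1)\sigma^2=1$, this sequence converges strongly by Proposition \ref{p:key}(2). The vector $(\sum_iu_i^js_i)_{j\le d-1}$ is a semicircular family with identity covariance, so $TF_k\to Ts$ strongly.

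On the other hand, every $\gamma_w$ is unitary, so $\sum_{a,b}\sum_{|w|=m}|(\gamma_w)_{ab}|^2=Nd^m$. For some $(a,b)$, the inner sum is at least $d^m/N$. Taking $\xi_w$ proportional to $\overline{(\gamma_w)_{ab}}$ in \eqref{e:cliff}, we get
\[
\beta_m\ge N^{-1/2}\Big(\frac d{d-1}\Big)^{m/2}.
\]
By Proposition \ref{p:key}(2), $F_k$ does not converge strongly.
\end{proof}

With unequal orders, the spike of one component can be placed near the spectral edge of the other. This is the mechanism behind Theorem \ref{t:mixed}(B).

\begin{proof}[Proof of Theorem \ref{t:mixed}]
(A) We prove a slightly more general fact, to be used again below:
\begin{equation}\label{e:nospike}
\text{if $\kk_k^{(i)}\to0$ and $\|K(f_k^{(i)})\|\to0$ for all $i$, then $F_k\to s$ strongly.}
\end{equation}
For $i\ne j$, the norm of $\ell(f^{(i)})^*\ell(f^{(j)})$ equals $|\ff[F^{(i)}F^{(j)}]|$ when the two orders agree. Otherwise it is at most $\max(\kk^{(i)},\kk^{(j)})^{1/4}$ by \eqref{e:LL}. So \eqref{e:H} holds with $K_i=0$, and Proposition \ref{p:key}(2) gives \eqref{e:nospike}. Assertion (A) follows from \eqref{e:K}.

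(B) Fix an integer $r$ so large that $\alpha=2r/(r+1)$ satisfies $\alpha^2+\theta^2>4$. Write $g=g_m^{(1)}$ and $q_{ab}=n-(a+b)m$ for $0\le a,b\le r$, so that $q_{ab}/n\to1$. Define
\[
h=\frac{\theta}{n(r+1)}\sum_{a,b=0}^rg^{\otimes a}\otimes e^{\otimes q_{ab}}\otimes g^{\otimes b},
\]
\[
f^{(1)}=g,\qquad f^{(2)}=(1-\|h\|^2)^{1/2}g_n^{(2)}+h .
\]
The kernel $h$ is mirror symmetric. The $(r+1)^2$ tensors in its definition are orthonormal, so $\|h\|=\theta/n$ and $\kk(h)\le n\|h\|^4=\theta^4/n^3$. As in Lemma \ref{l:build}, $\kk(f^{(2)})\le\kk(g_n^{(2)})+\kk(h)$. By \eqref{e:g}, we have a normalized sequence with the announced cumulants. The first component converges strongly by (A), and the second by Theorem \ref{t:main}(A) with $d=1$. Moreover, $(I^S(g),I^S(g_n^{(2)}))\to s$ strongly by (A), while $I^S(h)$ tends to $0$ in $L^2$ and has norm at most $(n+1)\|h\|\le2$. Hence $F_k\to s$ in distribution.

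To exhibit an outlier, put $x=I^S(e)$ and $R=\ell(g)$. On the closed span $\mathcal F_e$ of $\Omega,e,e^{\otimes2},\dots$, the operator $x$ has spectrum $[-2,2]$. Since $\mathsf U_q(2)=q+1$, for each $k$ there is a unit vector $\eta_0\in\mathcal F_e$ with
\[
|\la\mathsf U_q(x)\eta_0,\eta_0\ra-(q+1)|\le1\qquad\text{for all }q\le n.
\]
As $R$ is an isometry and $R^*\eta_0=0$, the vectors $R^j\eta_0$ are orthonormal. Let $\eta=(r+1)^{-1/2}\sum_{j=0}^rR^j\eta_0$. By \eqref{e:g},
\begin{equation}\label{e:first}
\la F^{(1)}\eta,\eta\ra=\la(R+R^*)\eta,\eta\ra+o(1)=\alpha+o(1).
\end{equation}

Now let $q=q_{ab}$. In the expansion of $I^S(g^{\otimes a}\otimes e^{\otimes q}\otimes g^{\otimes b})$ into the operators $A_p$, the terms with $bm\le p\le bm+q$ add up to $R^a\mathsf U_q(x)R^{*b}$. The other $(a+b)m=o(n)$ terms have norm at most one. For $j\ge1$, the vector $\mathsf U_q(x)R^j\eta_0=e^{\otimes q}\otimes R^j\eta_0$ is orthogonal to every $R^i\eta_0$, $i\ge0$. Since $\mathsf U_q(x)$ is self-adjoint, it follows that
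\[
\la R^a\mathsf U_q(x)R^{*b}\eta,\eta\ra=\frac{\la\mathsf U_q(x)\eta_0,\eta_0\ra}{r+1}=\frac{n+o(n)}{r+1}.
\]
Summing over $a,b$ gives $\la I^S(h)\eta,\eta\ra\to\theta$. Also $\la I^S(g_n^{(2)})\eta,\eta\ra=0$, because no $e_{2,j}$ occurs in $\eta$. Together with \eqref{e:first}, this yields
\[
\liminf_k\|\alpha F_k^{(1)}+\theta F_k^{(2)}\|\ge\alpha^2+\theta^2>2\sqrt{\alpha^2+\theta^2}=\|\alpha s_1+\theta s_2\| .\qedhere
\]
\end{proof}

We turn to the transfer principle. Let $f$ be a fully symmetric unit kernel of order $n$, and put $G=I^W(f)/\sqrt{n!}$ and $P_p=\|f\ct pf\|^2$. Thus $0\le P_p\le1$ and $P_0=P_n=1$. The fourth moment formula of \cite{NuPe} (see also \cite[Section 5.2]{NP}) expresses $E[G^4]-3$ as $\sum_{p=1}^{n-1}\binom np^2P_p$ plus non-negative terms involving the symmetrized contractions. Hence
\begin{equation}\label{e:NuPe}
E[G^4]\ge3+\sum_{p=1}^{n-1}\binom np^2P_p .
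\end{equation}
When $\lambda$ is close to $4$, inserting \eqref{e:growth} in \eqref{e:NuPe} controls $P_p$ only for $p$ close to $n/2$. The next lemma propagates this control to all $p$. The random signs in its proof are known in quantum information theory, where they underlie shadow enumerators \cite{Ra} and the product test \cite{HM}.

\begin{lemma}\label{l:decay}
Let $C<\infty$ and $1\le\lambda<4$. There are $C',c>0$, depending only on $C$ and $\lambda$, such that every fully symmetric unit kernel of order $n$ with $E[G^4]\le C\lambda^n$ satisfies
\[
P_p\le C'\exp\big(-c\min(p,n-p)\big),\qquad1\le p\le n-1 .
\]
\end{lemma}

\begin{proof}
On $\HH^{\otimes n}\otimes\HH^{\otimes n}$, let $\tau_j$ exchange the $j$th variables of the two factors. The $\tau_j$ are commuting self-adjoint unitaries. Let $\varepsilon\in\{-1,1\}^n$ be a random vector whose law is their joint spectral measure in the unit vector $f\otimes f$. By full symmetry,
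\[
E\prod_{j\in V}\varepsilon_j=\Big\la\Big(\prod_{j\in V}\tau_j\Big)(f\otimes f),\,f\otimes f\Big\ra=P_{|V|},\qquad V\subset\{1,\dots,n\}.
\]
Fourier inversion on $\{-1,1\}^n$, the Cauchy--Schwarz inequality and \eqref{e:NuPe} show that each value of $\varepsilon$ has probability at most
\[
2^{-n}\sum_{p=0}^n\binom npP_p\le2^{-n}\sqrt{(n+1)E[G^4]}\le\sqrt{C(n+1)}\,\Big(\frac{\sqrt\lambda}2\Big)^n.
\]
Let $Z$ be the number of indices $j$ with $\varepsilon_j=-1$. For $0<\delta<1/2$, at most $(\delta^{-\delta}(1-\delta)^{-(1-\delta)})^n$ sign vectors have no more than $\delta n$ negative entries. Since $\sqrt\lambda<2$, we can choose $\delta,c_1,C_1>0$, depending only on $C$ and $\lambda$, such that
\[
\mathbb P(Z\le\delta n)\le C_1\exp(-c_1n).
\]

Fix $1\le p\le n/2$ and put $t=p/n$. Since all the $P_q$ are non-negative,
\begin{align*}
\binom npt^p(1-t)^{n-p}P_p&\le\sum_Vt^{|V|}(1-t)^{n-|V|}P_{|V|}=E\prod_{j=1}^n(1-t+t\varepsilon_j)\\
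&=E\big[(1-2t)^Z\big]\le C_1\exp(-c_1n)+\exp(-2\delta p).
\end{align*}
The binomial law with parameters $n$ and $t$ has mean $p$ and mode $p$. By Markov's inequality it gives mass at least $1/2$ to $\{0,\dots,2p-1\}$, so its mass at $p$ is at least $1/(4p)$. Therefore
\[
P_p\le4p\,\big(C_1\exp(-2c_1p)+\exp(-2\delta p)\big).
\]
This proves the claim for $p\le n/2$. The identity $P_p=P_{n-p}$ of Lemma \ref{l:basic} gives the remaining cases.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:transfer}]
(A) The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) are immediate. Assume (iii). By \eqref{e:K}, Lemma \ref{l:decay} and dominated convergence,
\[
\|K(f_k^{(i)})\|\le2\sum_{p\ge1}\min\big(\kk_k^{(i)},\,C'\exp(-cp)\big)^{1/4}\longrightarrow0 .
\]
So (i) follows from \eqref{e:nospike}. If $E[(G_k^{(i)})^4]\to3$ for every $i$, then \eqref{e:growth} holds with $\lambda=1$, and (iii) follows from \eqref{e:NuPe}.

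(B) Let $z=(e_1+\sqrt{-1}\,e_2)/\sqrt2$, so that $\int z^2=0$ and $\int z\bar z=1$. The kernel $y=z^{\otimes n}+\bar z^{\otimes n}$ is fully symmetric and has norm $\sqrt2$. For $1\le p\le n-1$,
\[
y\ct py=z^{\otimes(n-p)}\otimes\bar z^{\otimes(n-p)}+\bar z^{\otimes(n-p)}\otimes z^{\otimes(n-p)}.
\]
These $n-1$ tensors are orthogonal, have norm $\sqrt2$, and add up to $K(y)y$. Hence $\|K(y)\|\ge\sqrt{n-1}$. We may therefore apply Lemma \ref{l:build} with $d=2$ and $h^{(1)}=h^{(2)}=y/\|K(y)\|$. Then $K_1=K_2$ has norm one. By Proposition \ref{p:key}, both components converge strongly, while
\[
\limsup_k\|F_k^{(1)}+F_k^{(2)}\|=\sqrt2\,\rho(\sqrt2)=3>\|s_1+s_2\|.
\]

It remains to check \eqref{e:growth} with $\lambda=4$. The variable $I^W(g_n^{(i)})/\sqrt{n!}$ is a normalized sum of $D=9^n$ independent centered variables of variance one. Each has fourth moment at most $9^n$ by hypercontractivity, so the normalized sum has fourth moment at most $4$. Next, $\zeta=I^W(z)$ is a standard complex Gaussian variable, and $E|\zeta|^{4n}=(2n)!$. Since $\int z^2=0$, the product formula for Wiener integrals gives $I^W(y)=\zeta^n+\bar\zeta^{\,n}$. By Minkowski's inequality,
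\[
E\big[(G_k^{(i)})^4\big]^{1/4}\le\sqrt2+\frac2{\sqrt{n-1}}\binom{2n}n^{1/4}=o(4^{n/4}),
\]
which completes the proof.
\end{proof}

\end{document}
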